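# The Backoff Filter: Controlled variable selection over overlapping and data-driven groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection when the results are reported through $M$ layers of groups, such as genes and pathways, and the false discovery rate (FDR) must be controlled in each layer. We introduce the backoff filter, a randomized procedure that needs only the knockoff statistics of the individual variables. It controls the FDR at the nominal level $q$ in every layer, in finite samples. Groups may overlap arbitrarily and may be built from the data, provided that they do not use the signs of the statistics. If $R$ statistics exceed some threshold and $D$ fall below its negative, then with probability $1-\delta$ the filter selects at least $R-(1+\epsilon)D/q-O_{\epsilon,\delta}(M/q)$ variables. The number of layers thus enters the cost only additively. For $q\le 0.1$ and procedures whose validity rests on the sign-flip property alone, the coefficient of $D$ is asymptotically optimal and a term of order $M/q$ is necessary.

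A second procedure has a cost free of $M$. It bounds the false discoveries of all layers simultaneously, up to an offset that grows with $\log M$, the overlap and the logarithm of the number of variables. Finally, we prove an information bound on any sign-flip statistics built for the overlapping groups themselves. In an orthogonal linear model with heavily overlapping pathways, the knockoff filter applied to such statistics has power tending to zero, while the backoff filter has power tending to one.

## 1. Introduction

### 1.1 A motivating example

A genetic association study ends with a list of variants, but readers seldom use that list directly. They count the genes it touches, the pathways containing those genes, and the loci obtained by clumping nearby selections. Each of these layers needs its own error guarantee. If 900 true discoveries fall in 50 genes and 100 false ones fall in 100 other genes, then a tenth of the variants are false, but so are two thirds of the genes.

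Three features of this example matter here. (1) Pathways *overlap*: one gene may belong to hundreds of them. (2) Loci are *defined by the data*. (3) There are *many layers*, since every annotation and every clumping radius gives another one. We would like to control the FDR in all of them, and to give up no more discoveries than necessary.

### 1.2 Statistical challenges

**Controlling the FDR in several layers.** The knockoff filter (Barber and Candès, 2015; Candès et al., 2018) controls the FDR of individual variables. The multilayer knockoff filter (MKF) of Katsevich and Sabatti (2019) combines group knockoffs (Dai and Barber, 2016) with the p-filter (Barber and Ramdas, 2017). It controls the FDR for several fixed partitions, up to a factor 1.93. Gablenz and Sabatti (2023) and Yu et al. (2024) remove that factor using e-values. These knockoff methods require each layer to consist of disjoint groups specified in advance.

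**Overlapping and data-driven groups.** Katsevich and Sabatti pose both extensions as open problems, and ask in particular for valid knockoffs for overlapping groups. When p-values are available, overlap is treated by Ramdas et al. (2019) and Organ et al. (2026), and a prespecified filtering of the discoveries by Katsevich et al. (2023). Knockoff statistics give only one fair coin per null variable, and the existing analyses rely on these coins being independent within a layer.

**The cost in discoveries.** Simulations suggest that MKF loses little power relative to the single-layer filter. We know of no published bound on this loss for a multilayer knockoff method, nor of a result saying how much loss is unavoidable.

### 1.3 Our contribution

We resolve these questions for layers that do not use the signs of the knockoff statistics. The backoff filter controls the FDR in any $M$ such layers without constructing group knockoffs. Its loss is at most $(1+\epsilon)D/q+O(M/q)$ discoveries with high probability, on every data set and whatever the overlap (Theorem 1). A variant gives simultaneous bounds, with an offset, at a cost free of $M$ (Theorem 2).

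Two converses complete the picture. In the framework of MKF, and for $q\le0.1$, the least possible worst-case loss has order $(D+M)/q$ (Theorem 3). And no construction of sign-flip statistics for overlapping groups lets the knockoff filter, at a level below $1/2$, make more than order $1+\mathrm{KL}$ discoveries on average, where KL is the divergence of the data from the global null (Theorem 4).

Section 2 sets up the problem and Section 3 presents the procedures. Section 4 gives the converses, and Section 5 works out an example with pathways. The longer proofs are in the appendices.

## 2. Problem setup and background

### 2.1 Controlled multilayer variable selection

Let $\mathcal H_0\subset[N]$ be the set of null variables, those for which $Y$ is independent of $X_j$ given the other variables. A group $g\subset[N]$ is *null* if $g\subset\mathcal H_0$. We observe knockoff statistics $W=(W_1,\dots,W_N)$ and assume only the following.

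**Assumption 1 (sign-flip property).** There is a $\sigma$-field $\mathcal G$, with $|W|$ measurable with respect to it, such that given $\mathcal G$ and the signs of the non-null statistics, the signs of the nonzero null statistics are independent fair coin flips.

A **layer** is a rule $\mathcal L_m$ that assigns to each $A\subset[N]$ a finite list $\mathcal L_m(A)$ of groups, each of which meets $A$. The layer is **sign-blind** if $\mathcal L_m(A)$ is $\mathcal G$-measurable for every fixed $A$. Examples include:

- the members of a fixed family of groups that meet $A$, whether singletons, genes or overlapping pathways;
- the same for a family estimated from $\mathcal G$;
- the connected components of $A$ in a graph.

Our procedures end with an active set $A$ and a selection $\mathcal S\subset A$. The discoveries in layer $m$ are
$$\mathcal S_m=\{g\in\mathcal L_m(A): g\cap\mathcal S\neq\varnothing\}.$$
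In the first two examples, these are just the groups that meet $\mathcal S$. In the third, the components are formed from $A$, which contains $\mathcal S$ and some decoys introduced below.

Let $V_m$ be the number of null groups in $\mathcal S_m$. Put $\mathrm{FDP}_m=V_m/|\mathcal S_m|$, with $0/0=0$, and $\mathrm{FDR}_m=\mathbb E[\mathrm{FDP}_m]$. The goal is $\mathrm{FDR}_m\le q_m$ for all $m$, where $q_m\in(0,1)$.

### 2.2 Background

**Knockoff statistics.** Assumption 1 holds with $\mathcal G=\sigma(|W|)$ for fixed design and model-X knockoffs. For model-X knockoffs, $\mathcal G$ may be enlarged to the *masked data*: the response and the unordered pairs $\{X_j,\widetilde X_j\}$ (Spector and Fithian, 2022). Indeed, swapping null columns with their knockoffs preserves the law of the data, the masked data and the non-null statistics, and flips the corresponding signs. Sign-blind layers may therefore depend on the response.

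A "variable" may itself be a gene, tested with group knockoffs. Assumption 1 also holds for $W_j=1/2-p_j$ when the null p-values are uniform, mutually independent, and independent of the others.

For $t>0$ write
$$R(t)=|\{j:W_j\ge t\}|,\qquad D(t)=|\{j:W_j\le -t\}|.$$
The knockoff filter at level $q$ selects $\{j:W_j\geq t\}$ for a threshold with $D(t)\le qR(t)$.

**Two standard inequalities.** Ville's inequality says that a nonnegative supermartingale started at 1 ever reaches $c$ with probability at most $1/c$. The Donsker–Varadhan inequality says that $\mathbb E_P[Z]\le \mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}[e^Z]$ for bounded $Z$.

## 3. Backoff Filter

### 3.1 The procedure

We hide a few negative variables among the positive ones, as decoys. Each layer then checks random discoveries to see whether they are decoys, and deletes whatever it checks. A layer that keeps finding decoys checks more often, and one that finds none backs off.

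Fix $h\in(0,1/2]$ and put
$$q=\min_m q_m,\qquad \rho=\frac h{1+h},\qquad c_h=(1-h)^{-7},\qquad a_m=(1-h)\rho q_m .$$
The **lead** of a group $g\in\mathcal L_m(A)$ is the member of $g\cap A$ with the largest $|W_j|$, with ties broken by index.

> **Procedure 1: Backoff filter**
>
> 1. Put each $j$ with $W_j<0$ into the decoy set $B$, independently with probability $h$. Define the pool $\mathcal P=\{j:W_j>0\}\cup B$.
> 2. Let $\mathcal P(t)=\{j\in\mathcal P:|W_j|\ge t\}$, $B(t)=|B\cap\mathcal P(t)|$ and $D^\circ(t)=D(t)-B(t)$. Let $\hat t$ be the largest maximizer of $|\mathcal P(t)|-c_hD^\circ(t)/q$ over $t\in(0,\infty]$. Set $A=\mathcal P(\hat t)$.
> 3. Set $w_m=h^2\rho q_m$ for each $m$.
> 4. Draw $I\in\{0,1,\dots,M\}$ with probabilities proportional to $(1,1/w_1,\dots,1/w_M)$. If $I=0$, stop.
> 5. If $I=m\geq1$, *check* layer $m$: draw a group uniformly from $\mathcal L_m(A)$ and delete its lead from $A$. Let $x=1$ if that lead is a decoy and $x=0$ otherwise. (If the list is empty, delete nothing and put $x=0$.) Update
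> $$w_m\leftarrow w_m\{1+h(a_m-x)\}$$
> and return to step 4.
>
> **Result:** $\mathcal S=A\setminus B$.

**What the procedure sees.** The count $D^\circ(t)$ concerns only variables outside the pool. Hence $\hat t$ is determined by $|W|$ and $\mathcal P$. Whether a member of the pool is a decoy is not consulted until it is deleted or the procedure stops.

**Termination and computation.** At most $N$ checks find a decoy, so each $w_m$ stays above $(1-h)^N$ times its initial value. The stopping probability is therefore bounded below, and the procedure stops almost surely. It needs one knockoff fit, however many layers there are.

### 3.2 Theoretical guarantees

We measure power against the benchmark
$$\Gamma=\max_{t\in(0,\infty]}\Big\{R(t)-\frac{c_h}{q}D(t)\Big\}.$$
Note that $c_h\to1$ as $h\to0$.

**Theorem 1.** *Suppose that Assumption 1 holds and the layers are sign-blind. The backoff filter has the following properties.*

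*(a) $\mathrm{FDR}_m\le q_m$ for every $m$.*

*(b) For every realization of the data and every $\delta\in(0,1)$, with probability at least $1-\delta$ over the randomization,*
$$|\mathcal S|\ \ge\ \Gamma-\frac{36}{h^2}\log\Big(\frac2{h\delta}\Big)\sum_{m=1}^M\frac1{q_m}.$$

For example, suppose that the knockoff filter at level $\epsilon q$ selects $R$ variables. Then the backoff filter selects at least $(1-c_h\epsilon)R-O_{h,\delta}(M/q)$. The fraction $c_h\epsilon$ does not depend on the number of layers, the group sizes or the overlap.

The proof uses two observations. First, let $f_m(A)$ be the fraction of groups in $\mathcal L_m(A)$ whose lead lies in $\mathcal H_0\cup B$, with $f_m(A)=0$ for an empty list. A null group has a null lead, and a group that misses $\mathcal S=A\setminus B$ has a decoy as its lead. If $F_m$ groups of $\mathcal L_m(A)$ miss $\mathcal S$, then
$$V_m+F_m\le f_m(A)\,(|\mathcal S_m|+F_m). \tag{1}$$
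Since $V_m\le|\mathcal S_m|$, this gives $\mathrm{FDP}_m\le f_m(A)$.

Second, the initial threshold is nearly the best one. The following lemma is proved in Appendix A.

**Lemma 1.** *For every realization of the data, with probability at least $1-\delta/2$,*
$$|\mathcal P(\hat t)|-\frac{B(\hat t)}{(1-h)^4hq}\ \ge\ \Gamma-\frac{32\log(2/\delta)}{h^2q}.$$

*Proof of Theorem 1.* Number the visits to step 4 by $k=0,1,\dots,\tau$, where $\tau$ is the last one. Write $A_k$, $w_{m,k}$, $I_k$ and $x_k$ for the quantities at visit $k$. Let $\mathcal F_0$ be generated by $\mathcal G$, the non-null signs, $\mathcal P$ and $B\setminus\mathcal H_0$. Let $\mathcal F_k$ also include the outcomes of the first $k$ checks.

A nonzero null statistic is positive with probability $1/2$ and becomes a decoy with probability $h/2$. So, given $\mathcal F_0$, the null members of the pool are decoys independently with probability $\rho$. Given $\mathcal F_k$, the same holds for the null members of $A_k$, because only the labels of deleted variables have been used. The fraction $f_m(A_k)$ is $\mathcal F_k$-measurable, and therefore
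$$\mathbb E[x_k\mid\mathcal F_k,I_k=m]\ \ge\ \rho f_m(A_k). \tag{2}$$

Fix $m$, and let $\sum^{(m)}$ denote a sum over the checks of layer $m$. On $\{\tau\ge k\}$, step 4 gives
$$\mathbb P(I_k=0\mid\mathcal F_k)=w_{m,k}\,\mathbb P(I_k=m\mid\mathcal F_k).$$
Multiplying by any nonnegative $\mathcal F_k$-measurable $\phi_k$ and summing over $k$, we obtain
$$\mathbb E[\phi_\tau]=\mathbb E\Big[\sum\nolimits^{(m)}w_{m,k}\,\phi_k\Big]. \tag{3}$$
This identity relates the final selection, which is never checked, to the checks that were made. In particular, $\mathbb E\sum^{(m)}w_{m,k}=1$. Also, the updates in step 5 telescope:
$$0<w_{m,\tau}=w_{m,0}+h\sum\nolimits^{(m)}w_{m,k}(a_m-x_k). \tag{4}$$

*Part (a).* Apply (1), (3), (2) and (4) in that order:
$$\rho\,\mathrm{FDR}_m\le\rho\,\mathbb E[f_m(A_\tau)]\le\mathbb E\Big[\sum\nolimits^{(m)}w_{m,k}x_k\Big]\le\frac{w_{m,0}}h+a_m=\rho q_m .$$

*Part (b).* Condition on the data and on $B$. Identity (3) with $\phi_k=1$ still holds, so (4) gives $\mathbb E[w_{m,\tau}]\le w_{m,0}+ha_m=h\rho q_m$. Thus $G_m=w_{m,\tau}/w_{m,0}$ satisfies $\mathbb E[G_m]\le1/h$.

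Suppose that $K_m$ checks of layer $m$ find a decoy and $n_m$ do not. Then $G_m\ge(1+ha_m)^{n_m}(1-h)^{K_m}$, that is,
$$n_m\le\frac{K_m\log\frac1{1-h}+\log G_m}{\log(1+ha_m)}. \tag{5}$$
In particular, the numerator is nonnegative. Since $ha_m\le h^2$ and $\log(1+u)\ge u/(1+u)$,
$$\frac1{\log(1+ha_m)}\le\frac{(1+h^2)(1+h)}{h^2(1-h)q_m}\le\frac1{h^2(1-h)^2q_m}.$$

Put $Q=\sum_m1/q_m$. By Jensen's inequality and then Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_m\frac{\log G_m}{q_m}\le Q\log\Big(\sum_m\frac{G_m}{Qq_m}\Big)\le Q\log\frac2{h\delta}.$$
We have $\sum_mK_m\le B(\hat t)$ and $\log\frac1{1-h}\le\frac h{1-h}$. On this event, therefore,
$$\sum_mn_m\le\frac{B(\hat t)}{(1-h)^3hq}+\frac{4Q}{h^2}\log\frac2{h\delta}.$$

Finally, $|\mathcal S|\ge|\mathcal P(\hat t)|-B(\hat t)-\sum_mn_m$, and
$$1+\frac1{(1-h)^3hq}\le\frac{1+h}{(1-h)^3hq}\le\frac1{(1-h)^4hq}.$$
Lemma 1 and $1/q\le Q$ complete the proof. ∎

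**Remark 1.** Part (a) holds for any initial subset of the pool that is determined by $\mathcal G$ and $\mathcal P$. The constants in part (b) are not optimized, and (5) charges only for decoys that are actually found. With $h=1/2$ and a common level $q$, it shows that the checks delete on average at most $9(K+M)/q$ positive variables, where $K$ is the expected number of decoys found.

### 3.3 Simultaneous control over many layers

Theorem 1 bounds the expected error of each layer. A reader who chooses a layer after seeing the results needs a bound that holds for all layers at once. We can provide one, and remove the term $M/q$ as well, if a small offset is allowed in the number of false discoveries.

Suppose that no variable belongs to more than $d$ groups of any one list $\mathcal L_m(A)$. For partitions, $d=1$. Fix a common level $q$ and $\delta\in(0,1)$, and put
$$\lambda=\log\frac{4N}{h\delta},\qquad \eta=\log(1+h/\lambda),\qquad \rho'=e^{-2h}\rho .$$
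For $k\le d$, let $U_{mk}(A)$ be the set of variables that lead at least $k$ groups of $\mathcal L_m(A)$.

> **Procedure 2: Scan filter**
>
> 1. Carry out steps 1 and 2 of Procedure 1.
> 2. Scan the nonempty sets $U=U_{mk}(A)$ in a fixed order. For each one, compute
> $$r(U)=\frac1{Md}\exp\big\{\eta(|U\cap B|-\rho'q|U|)-\lambda\big\}.$$
> With probability $1-e^{-r(U)}$, delete $U$ from $A$ and restart the scan.
> 3. Stop when a complete scan deletes nothing.
>
> **Result:** $\mathcal S=A\setminus B$.

**Theorem 2.** *Suppose that Assumption 1 holds, and that the layers are sign-blind with overlap at most $d$. The scan filter has the following properties.*

*(a) With probability at least $1-\delta$, simultaneously for all $m$,*
$$V_m\le q|\mathcal S_m|+\frac{25\,d\,\lambda\{\lambda+\log(Md)\}}{h^2}.$$

*(b) For every realization of the data, with probability at least $1-\delta$ over the randomization,*
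$$|\mathcal S|\ge\Gamma-\frac{32\log(2/\delta)}{h^2q}.$$

For polynomially many partitions and fixed $h$ and $\delta$, the offset is $O(\log^2N)$. The bound in (b) is the same however many layers there are.

The difficulty is that this procedure looks at the labels of variables that it keeps. The proof, in Appendix B, shows that changing the label of one surviving variable barely changes the probability of the whole run.

**Remark 2.** Some growth of the offset with $M$ is needed. Consider the $M=\binom Nu$ partitions that isolate $u$ variables and merge the rest. If $\mathcal S$ contains $u$ nulls, then one of these layers has $V_m\ge u$ and $|\mathcal S_m|\le u+1$. Here $u\ge\log M/\log N$.

### 3.4 Relations with other methods

**Comparison to MKF.** MKF estimates the false discoveries of a layer from that layer's threshold alone. As its authors point out, it therefore counts groups that other layers have already excluded. Our checks sample from the current selection. They also replace thresholds on group statistics by deletions, which is why overlap causes no difficulty. The backoff filter does not dominate MKF on every data set: it is randomized, and its additive cost matters when discoveries are few.

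**Masking and support lines.** Shrinking a masked set while revealing what is removed comes from Lei and Fithian (2018), Lei et al. (2021) and Ren and Candès (2023). Unequal masking probabilities appear in Chao and Fithian (2021). Up to the factor $c_h$, our benchmark is the support line objective of Soloff (2026), who uses randomization to control the probability that the weakest knockoff discovery is null.

**Origins of the proofs.** The process $w_m$ has the form of a betting process (Waudby-Smith and Ramdas, 2024). Choosing which layer to check is close to an adversarial bandit problem (Auer et al., 2002), and stopping at random recalls online-to-batch conversion (Cesa-Bianchi et al., 2004).

The scan resembles the algorithms of multicalibration (Hébert-Johnson et al., 2018). Its analysis adapts the accounting for deleted elements in differential privacy (Gupta et al., 2010; Kaplan et al., 2021), and the monitor argument of Bassily et al. (2016).

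## 4. Limits of sign-based methods

### 4.1 The cost of multilayer control

We work in the framework of MKF. A procedure receives $M$ fixed partitions, the first into singletons, together with group statistics $W^1,\dots,W^M$. It returns a possibly random $\mathcal S$.

Call the procedure *valid* if $\mathrm{FDR}_m\le q$ for all $m$ and all $\mathcal H_0$ whenever each $W^m$ has the sign-flip property. Say that it *costs at most $L$* if, for all $N$, all partitions, and every input in which $W^1$ has at most $D$ negative entries, it selects all but $L$ of the positive variables with probability at least $1-\delta$. Let $L^*$ be the infimum of the costs of valid procedures.

**Theorem 3.** *Let $q\le1/10$, $\delta\le1/2$, $M\ge2$ and $D\ge1$. Then*
$$L^*\ \ge\ \max\Big\{(1-\delta)(1-5D^{-1/3})\frac Dq,\ \frac{M-1}{80q}\Big\}.$$

The proof is in Appendix C. Theorem 1 gives the upper bound $L^*\le c_hD/q+36h^{-2}\log\{2/(h\delta)\}M/q$ for every $h$. Together, the two bounds give
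$$L^*\asymp\frac{D+M}{q}\quad\text{for fixed }\delta,\qquad L^*\sim\frac Dq\quad\text{if }\delta\to0\text{ and }M\log(1/\delta)=o(D).$$

The lower bound allows group statistics in every layer, whereas the backoff filter uses only $W^1$. So group knockoffs do not reduce the worst-case cost to first order. Theorem 3 makes no claim about methods that use more of the data than these statistics.

### 4.2 Knockoffs for overlapping groups

The direct way to extend MKF would be to construct sign-flip statistics for the overlapping groups themselves. The next result limits every such construction. A variable lying in many groups would have to turn many independent coins positive, and each coin costs information.

**Theorem 4.** *Let $(W_g)$ be statistics for any finite family of groups, computed from the data by a possibly randomized rule. Suppose that under a law $P_0$, given the magnitudes, the nonzero signs are independent fair coin flips. Let $q<1/2$. Let $\mathcal T$ be a set of groups that is empty or satisfies, for some data-dependent $t>0$,*
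$$\mathcal T\subset\{g:W_g\ge t\},\qquad |\{g:W_g\le-t\}|\le q|\mathcal T| .$$
*Then, under any law $P$ of the data,*
$$\mathbb E_P|\mathcal T|\le\frac{5\{1+\mathrm{KL}(P\|P_0)\}}{1-2q}.$$

The assumption on $P_0$ is the sign-flip property under the global null. The condition on $\mathcal T$ holds for the knockoff filter, and for each layer of MKF with multiplier $c\geq1$.

*Proof.* Order the nonzero statistics by decreasing magnitude. Form a walk from zero that adds 1 for a positive sign and subtracts 2 for a negative sign. Its maximum $Z$ satisfies $Z\ge(1-2q)|\mathcal T|$.

Under $P_0$, the number $3/2$ raised to the walk is a supermartingale, because $\frac12(\frac32+\frac49)<1$. Ville's inequality gives $P_0(Z\ge z)\le(2/3)^z$. Hence
$$\mathbb E_{P_0}\big[(5/4)^Z\big]\le1+\tfrac15\sum_{z\ge1}(5/6)^z=2 .$$
Randomization does not increase the divergence. By the Donsker–Varadhan inequality, $\log(5/4)\,\mathbb E_P[Z]\le\mathrm{KL}(P\|P_0)+\log2$, and $1/\log(5/4)<5$. ∎

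Li and Fithian (2021) prove limits on knockoffs that are caused by correlated designs. The present limit also applies to orthogonal designs.

## 5. Case study: pathways in a sparse linear model

We compare the two approaches analytically.

**Model.** Let $y=X\beta+\xi$, where $\xi\sim N(0,I_n)$, $n\ge2N$ and $X$ has orthonormal columns. Suppose that $s$ coefficients are nonzero, each of magnitude
$$\mu=\sqrt{2\log(N/s)}+\omega,\qquad \omega\to\infty .$$
For $s=o(N)$, this is the boundary at which both error proportions can be made to vanish in the single-layer problem (Abraham et al., 2024).

There are $M=o(s)$ fixed layers, the first of which consists of singletons. The second consists of pathways. Each non-null variable lies in $d$ pathways, and no pathway contains two non-null variables. The other layers are arbitrary.

**Methods compared.** Take knockoffs $\widetilde X$ with orthonormal columns orthogonal to $X$. Put $Z=X^\top y$, $\widetilde Z=\widetilde X^\top y$, and
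$$W_j=\max(|Z_j|,|\widetilde Z_j|)\,\mathrm{sgn}(|Z_j|-|\widetilde Z_j|).$$
We compare the backoff filter applied to $W$ with the knockoff filter applied to any pathway statistics.

**Corollary 1.** *(a) There are levels $q\to0$ at which the backoff filter with $h=1/2$ has $\mathrm{FDR}_m\le q$ in every layer. The fractions of non-null variables and of non-null pathways that it discovers tend to one in probability.*

*(b) Suppose that $d/\mu^2\to\infty$. Take any pathway statistics that have the sign-flip property when $\beta=0$. The knockoff filter at any level up to $1/3$ discovers a fraction of the non-null pathways whose expectation tends to zero.*

*Proof.* (a) Put $t=\mu-\omega/2$. Each non-null variable has $W_j\ge t$ with probability tending to one, so $R(t)\ge s-o_P(s)$. A statistic at or below $-t$ requires $|\widetilde Z_j|\ge t$. Thus $\mathbb E[D(t)]\le Ne^{-t^2/2}\le se^{-\omega^2/8}$.

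Take $q=\max\{\sqrt{M/s},\,e^{-\omega^2/16}\}$. Theorem 1 gives $|\mathcal S|\ge s-o_P(s)$ and $\mathrm{FDP}_1=o_P(1)$. Hence $s-o_P(s)$ non-null variables are selected, and each accounts for $d$ of the $sd$ non-null pathways.

(b) The divergence from the global null is $s\mu^2/2$. By Theorem 4, the expected number of selected pathways is at most $15(1+s\mu^2/2)=o(sd)$. ∎

Controlling $o(s)$ layers therefore leaves the recovery boundary unchanged, whatever the overlap.

## 6. Conclusions

For sign-blind layers, multilayer FDR control needs neither disjoint groups nor group knockoffs. In the worst case it costs about $1/q$ discoveries per negative statistic and order $1/q$ per layer, and methods based on the sign-flip property alone cannot avoid this. Building independent signs for overlapping groups can cost far more.

### Extensions

Like MKF with a layer of singletons, our procedures discover a group only by selecting one of its members. They do not address groups that are detectable only as a whole.

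The general multi-task problem raised by Katsevich and Sabatti also lies outside our results, since statistics for variable–outcome pairs need not satisfy Assumption 1. We have not determined the optimal logarithmic factors in Theorem 2. A deterministic procedure with the guarantees of Theorem 1 would be valuable in practice.

## Appendix A. The initial threshold

*Proof of Lemma 1.* Put $v=1-h^2/(1-h)$, so that $v>0$ and $h(1+h)+(1-h)v=1$. Go through the negative statistics in order of decreasing magnitude. Multiply by $1+h$ for each decoy and by $v$ for each of the others. The running product is a martingale.

By Ville's inequality, with probability at least $1-\delta/2$, for all $t$,
$$B(t)\log(1+h)\le D^\circ(t)\log(1/v)+\log(2/\delta).$$
For $h\le1/2$ we have $\log(1+h)\ge h(1-h)$ and
$$\log(1/v)\le\frac{h^2}{1-h-h^2}\le\frac{h^2}{(1-h)^2}.$$
Therefore
$$\frac{B(\hat t)}{(1-h)^4hq}\le\frac{c_hD^\circ(\hat t)}q+\frac{\log(2/\delta)}{(1-h)^5h^2q}.$$
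Since $|\mathcal P(t)|\ge R(t)$ and $D^\circ(t)\le D(t)$, the choice of $\hat t$ gives $|\mathcal P(\hat t)|-c_hD^\circ(\hat t)/q\ge\Gamma$. Finally, $(1-h)^{-5}\le32$. ∎

## Appendix B. Error control and power for the scan filter

Each deletion removes at least one variable, so the procedure performs at most $(N+1)Md$ tests.

*Proof of Theorem 2(b).* A test of a set with $|U\cap B|<\rho'q|U|$ deletes it with probability at most $e^{-\lambda}/(Md)$. The probability that this ever happens is at most $(N+1)e^{-\lambda}\le\delta/2$.

Otherwise, if $K$ decoys are deleted, then at most $K/(\rho'q)$ variables are deleted in all. Thus
$$|\mathcal S|\ge|\mathcal P(\hat t)|-\frac K{\rho'q}-(B(\hat t)-K)\ge|\mathcal P(\hat t)|-\frac{B(\hat t)}{\rho'q}.$$
Since $1/\rho'=(1+h)e^{2h}/h\le1/\{(1-h)^4h\}$, Lemma 1 applies. ∎

*Proof of Theorem 2(a).* Condition throughout on $\mathcal F_0$, as defined in the proof of Theorem 1. The labels $b_j=1\{j\in B\}$ of the null members of the pool are independent Bernoulli$(\rho)$ variables. Let $\pi$ be the sequence of test outcomes. It determines all the sets tested and the final active set $A$.

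**Step 1: survivors have small exposure.** Let $\Lambda_j$ be the sum of $r(U)$ over the tests of sets containing $j$. Fix the labels and a variable $j$ in the initial set. As the tests proceed, $1\{j\text{ is active}\}e^{\Lambda_j}$ is a martingale started at 1. Hence $j$ survives with $\Lambda_j>\lambda$ with probability at most $e^{-\lambda}$.

Call $(b,\pi)$ *good* if every survivor has $\Lambda_j\le\lambda$. The probability of not being good is at most $Ne^{-\lambda}=h\delta/4$.

**Step 2: changing one label.** Let $(b,\pi)$ be good, and let $j\in A\cap\mathcal H_0$ have $b_j=0$. Write $b^j$ for the labels with $b_j$ changed to 1.

Every test involving $j$ kept its set, and so contributed a factor $e^{-r(U)}$ to the probability of $\pi$. The change multiplies these rates by $e^\eta=1+h/\lambda$ and leaves the other tests unchanged. Therefore
$$\mathbb P(b^j,\pi)=\frac\rho{1-\rho}\,e^{-h\Lambda_j/\lambda}\,\mathbb P(b,\pi)\ge\frac\rho{1-\rho}\,e^{-h}\,\mathbb P(b,\pi). \tag{6}$$

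**Step 3: the worst set contains enough decoys.** Among the final sets $U_{mk}(A)$, let $U^*$ maximize
$$|U\cap(\mathcal H_0\cup B)|-q|U|,$$
with ties broken by index. The set $\mathcal H_0\cup B$ is $\mathcal F_0$-measurable, so $U^*$ depends on $(b,\pi)$ only through $\pi$. Put
$$\nu=|U^*\cap\mathcal H_0|,\qquad \ell=|U^*\cap\mathcal H_0\cap B|,\qquad T=\lfloor\rho'\nu\rfloor-\ell .$$

Suppose that $(b,\pi)$ is good and $T=z\ge1$. Then $\ell+1\le\rho'\nu$ and $\nu-\ell\ge(1-\rho)\nu$. Summing (6) over the $\nu-\ell$ null members of $U^*$ with $b_j=0$ gives
$$\frac1{\ell+1}\sum_j\mathbb P(b^j,\pi)\ge\frac\rho{\rho'}e^{-h}\,\mathbb P(b,\pi)=e^h\,\mathbb P(b,\pi).$$
Each pair $(b^j,\pi)$ has $T=z-1$, and arises in this way from at most $\ell+1$ choices of $(b,j)$. Hence $e^h\,\mathbb P(T=z,\text{ good})\le\mathbb P(T=z-1)$.

Summing over $z\ge i$, we find that for every $i\ge1$,
$$\mathbb P(T\ge i)\le e^{-h}\,\mathbb P(T\ge i-1)+h\delta/4 .$$
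Iterating, and using $1-e^{-h}\ge h/(1+h)$, gives $\mathbb P(T\ge i)\le e^{-hi}+(1+h)\delta/4$. Take $i=\lceil\lambda/h\rceil\le2\lambda/h$. With probability at least
$$1-e^{-\lambda}-(1+2h)\delta/4\ \geq\ 1-\delta,$$
the run is good and $T<i$. We work on this event from now on.

**Step 4: conclusion.** From $T<i$ we get $\rho'\nu\le\ell+i$, and hence
$$\rho'|U^*\cap(\mathcal H_0\cup B)|\le|U^*\cap B|+2\lambda/h .$$
If $U^*$ is nonempty, it was tested in the last scan. For any $j\in U^*$ we then have $r(U^*)\le\Lambda_j\le\lambda$. Since $\eta\ge h/(2\lambda)$ and $\log\lambda\le\lambda$, this implies
$$|U^*\cap B|\le\rho'q|U^*|+\frac{2\lambda}h\{2\lambda+\log(Md)\},$$
which also holds when $U^*$ is empty.

Combine the last two displays, using $\lambda\ge1$ and $1/\rho'\le4.1/h$. By the choice of $U^*$, every final set $U=U_{mk}(A)$ satisfies
$$|U\cap(\mathcal H_0\cup B)|\le q|U|+\Delta,\qquad \Delta=\frac{25\lambda\{\lambda+\log(Md)\}}{h^2}.$$

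Now sum over $k=1,\dots,d$. Each variable is counted once for each group that it leads, so
$$f_m(A)\,|\mathcal L_m(A)|\le q|\mathcal L_m(A)|+d\Delta.$$
By (1), $V_m+F_m\le q(|\mathcal S_m|+F_m)+d\Delta$. Hence $V_m\le q|\mathcal S_m|+d\Delta$ for all $m$. ∎

## Appendix C. Lower bounds on the cost

*Proof of Theorem 3.* Consider a valid procedure that costs at most $L$.

For a proper subset $U$ of the variables, let $\Pi(U)$ be the partition into the singletons of $U$ and one group containing all the rest. In both constructions below, all statistics have magnitude one. Non-null statistics are positive, and the signs of null variables are independent and fair. A singleton has the same statistic in every layer in which it appears, and the merged groups are non-null. The sign-flip property then holds in every layer.

**The term in $D$.** We may assume that $D>125$, since otherwise this term is not positive. Put
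$$\zeta=D^{-1/3},\qquad p=\frac q{(1-\delta)(1-2\zeta)}\le\frac13,\qquad\theta=\frac p{1+p},\qquad u=\Big\lfloor\frac{(1-\zeta)D}\theta\Big\rfloor .$$
Let every layer after the first be $\Pi(U)$, where $|U|=u$. Make each member of $U$ null independently with probability $2\theta$, and make all other variables non-null. Validity bounds the FDR for each $\mathcal H_0$, and so also bounds its average over this prior.

Given the input and the selection, each positive member of $U$ is null with probability $\theta/(1-\theta)=p$. Suppose that $k$ positive members of $U$ are selected, of which $V$ are null. Then $\mathrm{FDP}_2\ge V/(k+1)$, because any selected negative variables are null. Thus
$$q\ge p\,\mathbb E\Big[\frac k{k+1}\Big].$$

The number of negative statistics is Binomial$(u,\theta)$. By Chebyshev's inequality, it exceeds $D$ with probability at most $1/(\zeta^2D)=\zeta$. When it does not, the number of positive members of $U$ is at least
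$$u-D\ge\frac{(1-\zeta)D}p-\zeta D-1\ge\frac{(1-2\zeta)D}p-1 .$$

Suppose that $L\le(1-3\zeta)D/p$. With probability at least $(1-\zeta)(1-\delta)$, we then have $k\ge\zeta D-1$, and so $k/(k+1)\ge1-\zeta^2$. This gives
$$q\ge p(1-\delta)(1-\zeta)(1-\zeta^2)>p(1-\delta)(1-2\zeta)=q,$$
a contradiction. Hence $L>(1-3\zeta)D/p\ge(1-\delta)(1-5\zeta)D/q$.

**The term in $M$.** Let $u=\lceil1/(16q)\rceil$. Take disjoint sets $U_2,\dots,U_M$ of size $u$ and at least one further variable. Let layer $m$ be $\Pi(U_m)$.

Let $\alpha_j$ be the probability that $j$ is selected when all statistics are positive. If $j\in U_m$ is the only null variable, this input occurs with probability $1/2$. Selecting $j$ then gives $\mathrm{FDP}_m\ge1/(u+1)$. Validity therefore requires $\alpha_j\le2q(u+1)$.

On the same input, the cost bound and $\delta\le1/2$ give
$$\sum_{j\in U_2\cup\dots\cup U_M}\alpha_j\ge\tfrac12\{(M-1)u-L\}.$$
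It follows that $L\ge(M-1)u\{1-4q(u+1)\}$.

If $q\le1/16$, then $4q(u+1)\le1/4+8q\le3/4$. If $1/16<q\le1/10$, then $u=1$ and $4q(u+1)\le4/5$. In either case,
$$L\ge\frac{(M-1)u}5\ge\frac{M-1}{80q}. \qquad ∎$$
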